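\documentclass[aps,floats]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}

\title{Optimal Kemeny time of Lifted-Markov processes as a function of the number of copies \\
for the Curie-Weiss model at and above the critical temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Skew-Detailed-Balance dynamics samples the magnetization of the Curie-Weiss model of $N$ spins with two copies of each state. Its Kemeny time, i.e. the mean time to reach an independent equilibrium magnetization, is compared for $\beta\le\beta_c$ and $N\to+\infty$ with that of all stationary ergodic processes that have the same equilibrium distribution and move no faster (speed at most one for the continuous magnetization, no larger flow on any link for the discrete magnetization). We prove that two copies are asymptotically optimal among all Markov liftings of the magnetization with $e^{o(N)}$ copies. With $e^{\kappa N}$ copies, $0<\kappa\le 1$, the best relative gain is of order $\kappa^{1/2}$ at high temperature and $\kappa^{1/4}$ at criticality. With unlimited memory, the Kemeny time can be divided by exactly $4\ln^2 2\simeq 1.92$ for the continuous magnetization, and by a factor between $4\ln^2 2$ and $2$ for the discrete magnetization. The factor $4\ln^2 2$ is reached by an explicit lifting whose turning points follow the de Bruijn-Erd\H{o}s sequence.
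\end{abstract}

\maketitle

\section{Introduction}

A Monte-Carlo dynamics with steady state $P_{eq}$ can be judged by the time it takes to find a target drawn from $P_{eq}$. In terms of the Mean-First-Passage-Time $\tau(x,x_0)$ from $x_0$ to $x$, this is the Kemeny time, or equilibrium time,
\begin{equation}
\tau_{eq}=\sum_{x}\sum_{x_0}P_{eq}(x)\,\tau(x,x_0)\,P_{eq}(x_0).
\label{kemeny}
\end{equation}
Lifting \cite{CLP,DHN} tries to shorten such times by giving each state several copies, which serve as a memory. For the Curie-Weiss model, the Skew-Detailed-Balance (SDB) chain of Turitsyn, Chertkov and Vucelja \cite{TCV} uses two copies to remember whether the magnetization is rising or falling. Its scaling limit was established in \cite{BR}. Monthus \cite{Monthus} obtained the large deviations and the Green functions of this chain and of the corresponding run-and-tumble process, and compared them with detailed balance through the equilibrium time. Kemeny times of other two-copy chains on the path have been computed since \cite{RMK}. The question addressed here is how much further the equilibrium time can be reduced when more than two copies are allowed.

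The general limits of lifting are usually stated for mixing and relaxation times, up to constants or logarithms \cite{CLP,Apers,EL}. For the Kemeny time, the closest result that we know is due to John, D\'iaz-Garc\'ia, Marden and Bullo \cite{John}: the best lifting of a discrete-time chain lies between half the inverse conductance and the Kemeny time of the original chain. This lower bound does not depend on the number of copies, and its analog for the present model tends to zero with the size $N$.

In this paper, we consider the high-temperature phase and the critical point, and we allow every sampler that changes the magnetization no faster than the SDB dynamics. For $k$ copies and $N\to+\infty$, the ratio between the best equilibrium time $\tau_N(k)$ and the SDB value behaves as
\begin{equation}
\frac{\tau_N(k)}{\tau_{eq}^{SDB}}\simeq
\begin{cases}
1 & \text{for } k\ge 2 \text{ with } \ln k=o(N),\\
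1-\Theta(\kappa^{1/p}) & \text{for } k=e^{\kappa N} \text{ with fixed } 0<\kappa\le 1,\\
1/(4\ln^2 2) & \text{for } 2^N\le k\le\infty,
\end{cases}
\label{summary}
\end{equation}
with $p=2$ for $\beta<\beta_c$ and $p=4$ for $\beta=\beta_c$. The first two lines are proved both for the discrete and for the continuous magnetization. The third is proved for the continuous magnetization, while in the discrete case we only locate the ratio between $1/2$ and $1/(4\ln^2 2)=0.5203\ldots$ We also find that $\tau_{eq}^{SDB}$ has a positive limit, equal to $4$ for the run-and-tumble process. This corrects the decay as $N^{-1/p}$ stated in \cite{Monthus}.

The mechanism is the following. The magnetization $m$ is visited at a rate of order $e^{-NV(m)}$, so that $\tau_{eq}$ involves a number of time scales proportional to $N$. Lifting cannot increase these rates, and can only make the visits more regular than a Poisson process. For a single time scale, the regularity allowed by a finite number of states is given by the Erlang bound of Aldous and Shepp \cite{AS}. For several oscillating eigenmodes, a bound that is additive over the time scales appears in \cite{Baumann}. Here the cost turns out to be multiplicative: $k$ copies can substantially beat the Poisson waiting time on only $O(\ln k)$ scales. With unlimited memory, the remaining obstacle is that the visits to different levels are nested, and for a continuum of levels they cannot all be periodic.

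The optimal compromise uses the sequence introduced by de Bruijn and Erd\H{o}s to control the extreme gaps between points on a circle \cite{dBE} (see \cite{BBF} for a recent account). The associated log-uniform law over one octave also produces Roundy's constant $1/(\sqrt2\ln 2)$ in inventory theory \cite{Roundy}. Replacing independent random choices by evenly spread ones is the principle of quasi-Monte-Carlo chains \cite{OT} and of rotor walks \cite{HP}.

Section \ref{sec_reminder} recalls the two SDB dynamics. Section \ref{sec_results} defines the class of samplers and states the theorem. The lower bounds are proved in section \ref{sec_any} for unlimited memory and in section \ref{sec_k} for $k$ copies. The liftings that give the upper bounds are constructed in section \ref{sec_construction}, and section \ref{sec_conclusion} concludes. Appendix \ref{app_green} makes the link with the Green function of \cite{Monthus}, while Appendices \ref{app_ineq} and \ref{app_tours} contain elementary estimates.

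\section{Reminder on the Skew-Detailed-Balance dynamics for the Curie-Weiss model}
\label{sec_reminder}

\subsection{Effective potential $V(m)$ for $\beta\le\beta_c$}

We use the notations of \cite{Monthus}. The size $N$ is even, and $0\le\beta J\le\beta_cJ=1$ is fixed. The letters $c,C$ denote positive constants that depend only on $\beta J$ and may change from line to line. The potential
\begin{equation}
V(m)=\frac{1+m}{2}\ln(1+m)+\frac{1-m}{2}\ln(1-m)-\frac{\beta J}{2}m^2
\end{equation}
is even and convex on $[-1,1]$, with $V(0)=0$ and $V(1)\le\ln 2$. With $p=2$ for $\beta J<1$ and $p=4$ for $\beta J=1$, its Taylor series gives
\begin{equation}
V'(m)\ge c\,m^{p-1},\qquad V(m)\le C\,m^p\qquad\text{for } 0\le m<1.
\label{Vp}
\end{equation}

\subsection{Discrete model: Markov chain for $M\in\{-N,-N+2,\dots,N\}$}

The equilibrium distribution and the rates are
\begin{equation}
P_{eq}(M)\propto\binom{N}{\frac{N+M}{2}}e^{\frac{\beta J M^2}{2N}},\qquad
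W^{\pm}(M)=\frac{N\mp M}{2}\,e^{\pm\beta J\frac MN}.
\end{equation}
They satisfy $P_{eq}(M)W^+(M)=P_{eq}(M+2)W^-(M+2)$ and $W^-(M)/W^+(M)=e^{2V'(M/N)}$. In the copy $\sigma=\pm$, the SDB chain jumps from $M$ to $M+2\sigma$ at rate $W^\sigma(M)$, and changes copy at rate $\max[0,W^{-\sigma}(M)-W^\sigma(M)]$. Its steady state is $P_{eq}(M)/2$ in each copy, so that the steady flow from $M$ to $M\pm2$ is
\begin{equation}
\tfrac12\,P_{eq}(M)\,W^{\pm}(M).
\label{flow}
\end{equation}

\subsection{Continuous model: run-and-tumble process for $m\in[-1,1]$}

The equilibrium density is $p_{eq}(m)\propto e^{-NV(m)}$. In the copy $\sigma=\pm$, the SDB process moves at velocity $\sigma$. It changes copy at rate $N\max[0,\sigma V'(m)]$ and when it reaches a boundary $m=\pm1$. Its steady state is $p_{eq}(m)/2$ in each copy.

\section{Optimal equilibrium time $\tau_N(k)$ over samplers with $k$ copies}
\label{sec_results}

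\subsection{Samplers and their equilibrium time $\tau_{eq}$}

A constraint is needed to exclude a mere change of the unit of time. We call \emph{sampler} a stationary ergodic process indexed by $t\in\mathbb R$, not necessarily Markovian, of one of the two following kinds.

(a) In the continuous model, $m(t)$ has the density $p_{eq}$ and satisfies $|m(t)-m(t')|\le|t-t'|$.

(b) In the discrete model, $M(t)=Nm(t)$ is a right-continuous jump process with distribution $P_{eq}$. Its jumps are $\pm2$, and the mean number of jumps $M\to M\pm2$ per unit time is at most the flow of Eq. \ref{flow}.

A sampler has \emph{$k$ copies} if it is the first coordinate of a stationary ergodic right-continuous strong Markov process whose second coordinate takes at most $k$ values. There is no constraint on the rates between copies. In the discrete model, this includes every $k$-copy lifting, in the sense of \cite{CLP}, of the detailed-balance chain with rates $W^\pm/2$. The SDB chain is one of them, with $k=2$.

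Let $T_m=\inf\{t\ge0:m(t)=m\}$, so that the target may be reached in any copy, as in \cite{John}. The equilibrium time in the two models is
\begin{equation}
\tau_{eq}=\int_{-1}^1dm\,p_{eq}(m)\,\E T_m,\qquad\qquad
\tau_{eq}=\sum_MP_{eq}(M)\,\E T_{M/N}.
\label{deftau}
\end{equation}
We write $\tau_N(k)$ for its infimum over the samplers with $k$ copies, and $\tau_N(\infty)$ for its infimum over all samplers.

\subsection{Statement of the results}

The results involve the constants
\begin{equation}
c_0=\frac1{4\ln^2 2},\qquad \tau_*=2\int_0^1dm\,w(m),\qquad
w(m)=\begin{cases}2&\text{(continuous model),}\\[2pt] \dfrac{2e^{\beta Jm}}{1+m}&\text{(discrete model).}\end{cases}
\end{equation}

\noindent{\bf Theorem.} \emph{Fix $0\le\beta J\le1$ and let $N\to+\infty$.}

\emph{(i) In both models, $\tau_{eq}^{SDB}\to\tau_*$. Moreover $\tau_N(k_N)\to\tau_*$ whenever $k_N\ge2$ and $\ln k_N=o(N)$.}

\emph{(ii) In both models, for each $0<\kappa\le1$ and all sufficiently large $N$,}
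\begin{equation}
c\,\kappa^{1/p}\le1-\frac{\tau_N(e^{\kappa N})}{\tau_*}\le C\,\kappa^{1/p}.
\end{equation}

\emph{(iii) Let $e^{NV(1)}\le k_N\le\infty$. In the continuous model,}
\begin{equation}
\tau_N(k_N)\to c_0\,\tau_*=\frac1{\ln^2 2}.
\end{equation}
\emph{In the discrete model, every limit point of $\tau_N(k_N)/\tau_*$ lies in $[\frac12,c_0]$.}

\medskip
Parts (i) and (ii) concern dynamics that are closed for the magnetization and the copy. An algorithm that treats the sites differently may use the spins themselves as an exponentially large memory. The lower bounds of (iii) still apply to it if its magnetization is a sampler.

\subsection{Common notations for the two models: crossing rate $\lambda(m)$}

For $m\in[0,1]$ in the continuous model, set $\lambda(m)=p_{eq}(m)/2$ and $w_N(m)=2$. In the discrete model, let $M$ be the smallest even integer with $M\ge Nm$, and set
\begin{equation}
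\lambda(m)=\tfrac12P_{eq}(M)W^-(M),\qquad w_N(m)=\frac N{W^-(M)},\qquad T_{\pm m}=T_{\pm M/N}.
\end{equation}
There, reaching $m$ will mean reaching $M/N$. In both models $1\le w_N\le2e$, and $w_N\to w$ uniformly. Eq. \ref{deftau} becomes
\begin{equation}
\tau_{eq}=\int_0^1dm\,w_N(m)\,[f(m)+f(-m)],\qquad f(\pm m)\equiv\lambda(m)\,\E T_{\pm m},
\label{tauf}
\end{equation}
plus the term $P_{eq}(0)\E T_0\ge0$ in the discrete model. Poissonian visits at rate $\lambda(m)$ correspond to $f=1$, and periodic visits to $f=1/2$. Since $-m(t)$ is also a sampler, lower bounds need only be proved for $m>0$.

The function $q(m)=\lambda(m)/\lambda(0)$ is nonincreasing. It equals $e^{-NV(m)}$ in the continuous model, and it is multiplied by $e^{-2V'(M/N)}$ from $M$ to $M+2$ in the discrete model. In both cases,
\begin{equation}
\lim_{N\to\infty}\frac{\ln q(m)}N=-V(m),\qquad\lambda(0)\le CN.
\label{qV}
\end{equation}
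By Eq. \ref{Vp}, the logarithmic time scale $s(m)=-\ln\lambda(m)$ satisfies, for every $0<a\le1$ and every interval $I\subset\mathbb R$,
\begin{equation}
\int_a^1dm\,{\bf 1}_{s(m)\in I}\le C\,\frac{1+|I|}{Na^{p-1}}.
\label{spacing}
\end{equation}

\subsection{Gaps between the visits to the magnetization $m$}

For $0<m<1$, an \emph{$m$-gap} is a maximal time interval on which $m(t)<m$. Gaps are bounded by ergodicity. Let $\ell_m$ be the length of the $m$-gap containing $t=0$, with $\ell_m=0$ if there is none. By stationarity, the origin is uniformly distributed in its gap, and $\E[1/\ell_m;\ell_m>0]$ is the mean number of $m$-gaps per unit time. When $\ell_m>0$, the time $T_m$ is what remains of the gap.

For almost every $m$, the arrivals at $m$ have a finite rate, and
\begin{equation}
\E T_m\ge\tfrac12\E\ell_m,\qquad \E[1/\ell_m;\ell_m>0]\le\lambda(m),\qquad\P(\ell_m>0,\,T_m\le t)\le\lambda(m)\,t.
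\label{gaps}
\end{equation}
Such levels will be called \emph{regular}. The first inequality follows from the uniform position of the origin, and so does the third once the second is known. In the discrete model, the second is the constraint on the flows. In the continuous model, the area formula for Lipschitz functions gives, for $\phi\ge0$,
\begin{equation}
\int dm\,\phi(m)\,\E\,\#\{t\in[0,1]:m(t)=m\}=\E\int_0^1dt\,\phi(m(t))\,|\dot m(t)|\le\int dm\,\phi(m)\,p_{eq}(m).
\end{equation}
So almost every level is visited at rate at most $p_{eq}(m)$. A path has only countably many local extreme values. By Fubini's theorem, for almost every $m$ all visits are therefore crossings, almost surely. Every second crossing ends an $m$-gap, which gives the bound $p_{eq}(m)/2$.

\section{Lower bound on $\tau_{eq}$ for samplers with unlimited memory}
\label{sec_any}

\subsection{Bound for each magnetization separately}

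Eq. \ref{gaps} and the Cauchy-Schwarz inequality give $f(m)\ge\frac12\P(m(0)<m)^2$ at regular levels. This is the continuous-time form of Lemma 4 of \cite{John}. The equilibrium distribution concentrates at $0$, so that in both models
\begin{equation}
\liminf_{N\to\infty}\tau_N(\infty)\ge\tau_*/2.
\label{half}
\end{equation}
In the rest of this section, we improve $1/2$ into $c_0$ for the continuous model.

\subsection{Monotone functional for the merging of gaps}

Fix $0<m_0<1$ and a sampler with $\tau_{eq}<\infty$. Let $F=\P(m(0)<m_0)$, and let $\E'$ be the expectation conditioned on $m(0)<m_0$. For $m_0<m<1$, the \emph{weight} of an $m$-gap is the time spent below $m_0$ during this gap. Gaps of zero weight are discarded. Let $g_m\le\ell_m$ be the weight of the gap containing the origin. In terms of the increasing variable $u=s(m)+\ln F$, define
\begin{equation}
n(u)=\E'[1/g_m],\qquad A(u)=\E'[\log_2g_m],\qquad S(u)=\E'[g_m],\qquad z(u)=e^{-u}S(u).
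\end{equation}
The first three functions are monotone. The gaps of positive weight occur at rate $Fn(u)$, so that Eq. \ref{gaps} gives
\begin{equation}
n(u)\le e^{-u},\qquad f(m)\ge\tfrac12F^2z(u).
\label{nz}
\end{equation}
The first bound extends from regular levels to all levels by monotonicity. The function $S$ is finite because $\tau_{eq}<\infty$. Jensen's inequality gives $-\log_2n\le A\le\log_2S$, hence
\begin{equation}
\frac u{\ln2}\le A(u)\le\frac u{\ln2}+\log_2z(u).
\label{jensen}
\end{equation}

When the level rises, gaps merge and their weights add up. The classical bound on the binary entropy, recalled in Appendix \ref{app_ineq}, gives for $x,y,\mu>0$
\begin{equation}
(x+y)\log_2(x+y)-x\log_2x-y\log_2y\le2\sqrt{xy}\le\mu xy+\frac1\mu.
\label{entropy}
\end{equation}
This says that $\phi_\mu(x)=x\log_2x-\mu x^2/2+1/\mu$ is subadditive.

For $m<m'$, the $m'$-gap of the origin contains finitely many $m$-gaps, of weights $x_1,\dots,x_j$ with $\sum_ix_i=g_{m'}$. Under $\E'$, given the path in this $m'$-gap up to translation, the origin lies in the $i$-th one with probability $x_i/g_{m'}$. The conditional mean of $\phi_\mu(g_m)/g_m$ is thus $\sum_i\phi_\mu(x_i)/g_{m'}\ge\phi_\mu(g_{m'})/g_{m'}$. As a consequence,
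\begin{equation}
\Psi(u,\mu)\equiv\E'\left[\frac{\phi_\mu(g_m)}{g_m}\right]=A(u)-\frac\mu2S(u)+\frac{n(u)}\mu
\end{equation}
is nonincreasing in $u$ for every fixed $\mu>0$.

\subsection{Integration over the time scales}

We now choose $\mu(u)=2e^{-u}\ln2$ and consider
\begin{equation}
\psi(u)=\Psi(u,\mu(u))=A(u)-z(u)\ln2+\frac{e^un(u)}{2\ln2}.
\end{equation}
For $u<v$, monotonicity gives $\psi(v)-\psi(u)\le\Psi(u,\mu(v))-\Psi(u,\mu(u))$. Summing over a partition of $[u_1,u_2]$ whose mesh tends to zero yields
\begin{equation}
\psi(u_2)-\psi(u_1)\le\int_{u_1}^{u_2}du\left[\frac{\mu S}2+\frac n\mu\right]\le\ln2\int_{u_1}^{u_2}du\,z(u)+\frac{u_2-u_1}{2\ln2}.
\label{psi}
\end{equation}
Eqs \ref{nz} and \ref{jensen}, together with $\log_2z\le z\ln2$, give $\psi(u_1)\le(u_1+\frac12)/\ln2$. If $z(u_2)\le2$, they also give $\psi(u_2)\ge u_2/\ln2-2\ln2$. Eq. \ref{psi} then implies
\begin{equation}
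\int_{u_1}^{u_2}du\,z(u)\ge2c_0\,(u_2-u_1-1)-2.
\label{window}
\end{equation}
This remains true without the condition $z(u_2)\le2$. Indeed, one applies it up to points that approach the supremum of $\{u\in[u_1,u_2]:z(u)\le2\}$, and one uses $z>2>2c_0$ on the rest of the interval. If this set is empty, the last remark suffices.

For $m_0<m_1<m_2<1$, the change of variables $du=NV'(m)\,dm$ in Eqs \ref{nz} and \ref{window} gives
\begin{equation}
\int_{m_1}^{m_2}dm\,f(m)\ge\frac{F^2}{V'(m_2)}\left[c_0V'(m_1)(m_2-m_1)-\frac2N\right].
\end{equation}
The right-hand side does not depend on the sampler, and $F\to1$. We sum over a fixed partition of a compact subinterval of $(m_0,1)$ and let $N\to\infty$. We then refine the partition, enlarge the subinterval and let $m_0\to0$. For the continuous model, this proves
\begin{equation}
\liminf_{N\to\infty}\tau_N(\infty)\ge4c_0=c_0\tau_*.
\label{lowerany}
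\end{equation}

\section{Lower bound on $\tau_{eq}$ for samplers with $k$ copies}
\label{sec_k}

This section applies to both models. The idea is that the sampler forgets everything except its copy whenever it passes through a reference level $m_0$.

\subsection{Decomposition into independent cycles at a reference magnetization $m_0$}

Fix a regular level $m_0>0$, of the form $M/N$ in the discrete model. An \emph{epoch} is a time at which $m(t)$ arrives at $m_0$, and its \emph{label} is the copy at that time. Let $\nu_x$ be the rate of the epochs with label $x$. Labels with $\nu_x=0$ never occur and are ignored.

For each $x$, the epochs of label $x$ cut the path into \emph{$x$-cycles}. By the strong Markov property, the process is regenerative, with some cycle law $\P_x$. We use the standard description of a stationary regenerative process \cite{Thorisson}. The cycle containing the origin has the length-biased law, and the origin is uniform in it. The other cycles, on both sides, are independent of this one and of each other, with law $\P_x$.

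For a cycle, let $R$ be its duration, and let $D\le R$ be the time from its start to the next epoch of any label. Then $\nu_x\E_xR=1$. In the stationary process, let $X$ be the label of the last epoch before $t=0$. The $X$-cycle that starts at this epoch is the \emph{current cycle}, and $(D,R)$ will refer to it under $\P$. The event $X=x$ means that the origin falls within the first $D$ units of time of its $x$-cycle. So for $\phi\ge0$,
\begin{equation}
\E[\phi(D,R);X=x]=\nu_x\,\E_x[D\,\phi(D,R)].
\label{palm}
\end{equation}

\subsection{Bounds of order $\ln k$ on the number of time scales of the cycles}

Eq. \ref{palm} gives $\E[R/D]=\sum_x\nu_x\E_xR\le k$. By Jensen's inequality,
\begin{equation}
\E\ln(R/D)\le\ln k.
\label{budget1}
\end{equation}
We also need the function
\begin{equation}
\Theta_x(t)=\nu_x\,\E_x\min(R,t),
\end{equation}
which is continuous, nondecreasing, and tends to $1$. Eq. \ref{palm} shows that $\Theta_x(t)\ge\nu_x\E_x[D;D\le t]=\P(X=x,D\le t)$. Hence $\P(X=x,\Theta_x(D)\le v)\le v$ for each $x$, and
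\begin{equation}
\E\ln\frac1{\Theta_X(D)}\le\int_0^\infty dy\,\min(1,ke^{-y})=1+\ln k.
\label{budget2}
\end{equation}
The number of copies enters the proof only through Eqs \ref{budget1} and \ref{budget2}.

\subsection{Comparison with the Poisson waiting time at a given magnetization $m>m_0$}

Let $m>m_0$ be regular, $\lambda=\lambda(m)$ and $0<\epsilon\le1$. The presence of cycles near the time scale $1/\lambda$ is measured by
\begin{equation}
\eta_\epsilon(m)=\epsilon+\P(\lambda D<4,\ \lambda R>\epsilon)+\E\left[\ln\frac{\Theta_X(1/\lambda)}{\Theta_X(\epsilon/\lambda)}\,;\ \lambda D\le\epsilon\right].
\label{eta}
\end{equation}
The goal of this subsection is the inequality
\begin{equation}
1-f(m)\le2\,\P(m(0)\ge m_0)+C\,\eta_\epsilon(m)^{3/4}.
\label{key}
\end{equation}
We choose the unit of time so that $\lambda=1$, and we write $\ell=\ell_m$ and $\eta=\eta_\epsilon(m)$. Since $f\ge0$, we may assume $\eta\le1$.

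\subsubsection{First step: reduction to a short current cycle}

Consider the convex function $\Phi(\ell)=\ell+2/\ell$ and the event ${\cal B}=\{m(0)<m_0\}$. Eq. \ref{gaps} gives
\begin{equation}
2f(m)\ge\E[\Phi(\ell);{\cal B}]-2.
\end{equation}
On ${\cal B}$, the path stays at or below $m_0$ between the two epochs that surround the origin, so that $\ell\ge D$. In particular $\Phi(\ell)\ge4$ on ${\cal B}\cap\{D\ge4\}$.

Let ${\cal A}\subset{\cal B}$ be the event that $R\le\epsilon$ and that the current cycle does not reach $m$. On the rest of ${\cal B}\cap\{D<4\}$, either $R>\epsilon$ or $T_m\le\epsilon$. By Eq. \ref{gaps}, this remainder has probability at most $\eta$. Therefore
\begin{equation}
1-f(m)\le2\,\P({\cal B}^c)+2\eta+\tfrac12\,\E[4-\Phi(\ell);{\cal A}].
\label{step1}
\end{equation}

\subsubsection{Second step: geometric numbers of cycles on both sides of the origin}

We condition on $X=x$, on the current cycle and on the position of the origin, within the event ${\cal A}$. Let $\rho_x$ be the probability that an $x$-cycle reaches $m$, which is positive by ergodicity, and let
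\begin{equation}
b_x=\frac{\E_x[R;\text{ the cycle does not reach }m]}{\rho_x}.
\end{equation}
On each side of the current cycle, one meets $n_\pm$ cycles that do not reach $m$, and then one that does, of duration $R_\pm$. The numbers $n_\pm$ are independent, with $\P(n_\pm=j)=\rho_x(1-\rho_x)^j$. The gap decomposes as
\begin{equation}
\ell=\Lambda+Y,\qquad0<Y\le\epsilon+R_-+R_+,
\label{decomp}
\end{equation}
where $\Lambda$ is the total duration of the $n_-+n_+$ unsuccessful cycles. The variable $Y$ depends only on the current cycle and on the two successful ones, and is thus independent of $\Lambda$.

Each $n_\pm$ can be realized as a Poisson variable of random mean $\xi_\pm(1-\rho_x)/\rho_x$, where $\xi_\pm$ are independent exponential variables of mean one. Then $\E[\Lambda\,|\,\xi_-,\xi_+]=b_x\xi$, where $\xi=\xi_-+\xi_+$ has the density $\xi e^{-\xi}$. For every $y>0$, one obtains
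\begin{equation}
\E\,\Phi(\Lambda+y)\ge\E\,\Phi(b_x\xi+y)\ge4-C\min(y,1)^{3/4}\,{\bf1}_{b_x<2}.
\label{gamma}
\end{equation}
The first inequality is Jensen's. The second is a perturbation of $\E\Phi(b\xi)=2b+2/b\ge4$, and is proved in Appendix \ref{app_ineq}.

\subsubsection{Third step: duration of the two successful cycles}

If $b_x<2$, then $\E_x\min(R,1)\le b_x\rho_x+\rho_x\le3\rho_x$. Since $\P(R_\pm>t)\le\P_x(R>t)/\rho_x$, it follows that
\begin{equation}
\E\min(R_\pm,1)\le\epsilon+\frac1{\rho_x}\int_\epsilon^1dt\,\P_x(R>t)
\le\epsilon+3\,\frac{\Theta_x(1)-\Theta_x(\epsilon)}{\Theta_x(1)}
\le\epsilon+3\ln\frac{\Theta_x(1)}{\Theta_x(\epsilon)}.
\end{equation}
We now remove the conditioning. Because $D\le\epsilon$ on ${\cal A}$, Eqs \ref{eta} and \ref{decomp} give $\E[\min(Y,1);{\cal A},\,b_X<2]\le6\eta$. Eq. \ref{gamma} and the concavity of $y^{3/4}$ then yield $\E[4-\Phi(\ell);{\cal A}]\le C\eta^{3/4}$. With Eq. \ref{step1}, this proves Eq. \ref{key}.

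\subsection{Integration over the magnetization $m$}

The event in the second term of Eq. \ref{eta} means that $s(m)$ belongs to an interval of length $\ln(R/D)+\ln(4/\epsilon)$. The random variable in the third term is at most
\begin{equation}
\int_D^\infty d\ln\Theta_X(t)\ {\bf1}_{\ln t\,\le\,s(m)\,\le\,\ln t+\ln(1/\epsilon)}.
\end{equation}
We integrate over $m$ with Eq. \ref{spacing}, and take expectations with Eqs \ref{budget1} and \ref{budget2}. For $m_0<a\le1$, the result is
\begin{equation}
\int_a^{\min(2a,1)}dm\,\eta_\epsilon(m)\le a\left[\epsilon+C\,\frac{(1+\ln k)\,(1+\ln\frac1\epsilon)}{Na^p}\right].
\label{dyadic}
\end{equation}

Now fix $0<\kappa\le1$, take $k\le e^{\kappa N}$ with $N\ge1/\kappa$ large, and choose $m_0\in[\kappa^{1/p}/2,\kappa^{1/p})$. We apply Eq. \ref{dyadic} with $a_j=2^j\kappa^{1/p}$ and $\epsilon_j=2^{-jp}$, for all $j\ge0$ such that $a_j\le1$. The bracket is at most $C(j+1)2^{-jp}$, so that H\"older's inequality gives
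\begin{equation}
\int_{a_j}^{\min(2a_j,1)}dm\,\eta_{\epsilon_j}(m)^{3/4}\le C\,\kappa^{1/p}\,(j+1)\,2^{-j(\frac{3p}4-1)}.
\end{equation}
This is summable in $j$ because $p\ge2$. Using $f\ge0$ for $m<\kappa^{1/p}$ and Eq. \ref{key} elsewhere, we find
\begin{equation}
\int_0^1dm\,\max[0,1-f(m)]\le C\kappa^{1/p}+2\,\P\big(m(0)\ge\kappa^{1/p}/2\big).
\end{equation}
The last term does not depend on the sampler and tends to zero. In conclusion, for both models,
\begin{equation}
\liminf_{N\to\infty}\tau_N(e^{\kappa N})\ge\tau_*-C\kappa^{1/p}.
\label{lowerk}
\end{equation}

\section{Upper bounds on $\tau_{eq}$ via liftings with scheduled turning points}
\label{sec_construction}

\subsection{The Skew-Detailed-Balance dynamics as a sequence of independent tours}

A \emph{tour} of heights $(H^+,H^-)$ goes from $0$ up to $H^+$, then down to $-H^-$, and back up to $0$. In the continuous model, it is run at unit speed. In the discrete model, it visits the states
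\begin{equation}
(0,+),(2,+),\dots,(NH^+,+),(NH^+,-),\dots,(-NH^-,-),(-NH^-,+),\dots,(-2,+)
\end{equation}
and spends in each state $(M,\sigma)$ an independent exponential time of rate $W^-(|M|)$.

For $\beta\le\beta_c$, the SDB dynamics changes copy only while it moves away from $0$. From the rates of section \ref{sec_reminder}, it is thus a sequence of independent tours, with independent heights satisfying $\P(H^\pm\ge m)=q(m)$. This renewal structure is well known for the zig-zag process \cite{BD}. The heights can be generated from uniform variables $U^\pm\in(0,1)$ via
\begin{equation}
H^\pm=\max\{m\in[0,1]:q(m)\ge U^\pm\},
\label{height}
\end{equation}
so that the tour reaches $\pm m$ exactly when $U^\pm\le q(m)$. Each tour crosses $0$ upwards once, so its mean duration is
\begin{equation}
\bar\theta=1/\lambda(0)\ge c/N.
\end{equation}

Appendix \ref{app_tours} shows that the tour containing the origin has a mean duration $\delta_N\to0$. After this tour, we wait for the first one that reaches the target. Wald's identity gives
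\begin{equation}
\E T_{\pm m}\le\delta_N+\frac{\bar\theta}{q(m)}=\delta_N+\frac1{\lambda(m)},\qquad\E T_0\le\delta_N.
\end{equation}
Hence $\limsup\tau_{eq}^{SDB}\le\tau_*$. If $k_N\ge2$ and $\ln k_N=o(N)$, then $\tau_N(e^{\kappa N})\le\tau_N(k_N)\le\tau_{eq}^{SDB}$ for every $\kappa>0$ and large $N$. Letting $\kappa\to0$ in Eq. \ref{lowerk} proves part (i) of the Theorem.

\subsection{Lifting with $2L$ copies based on the de Bruijn-Erd\H{o}s sequence}

The sequence of \cite{dBE} is $x_r=\log_2(2r-1)\bmod1$, for $r\ge1$. Each odd number below $2n$ has exactly one multiple by a power of two in $[n,2n-1]$. The points $x_1,\dots,x_n$ are thus the points $\log_2j\bmod1$ with $n\le j\le2n-1$. They cut the circle into arcs of lengths
\begin{equation}
\alpha_j=\log_2\left(1+\frac1j\right)\in\left[\frac1{2n},\frac2n\right],\qquad\text{with}\qquad
\lim_{n\to\infty}\ \frac n2\sum_{j=n}^{2n-1}\alpha_j^2=c_0.
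\label{arcs}
\end{equation}

Fix $\kappa>0$, and for large $N$ set $L=\lfloor e^{\kappa N}/2\rfloor$ and $K=\lfloor L/N^2\rfloor$. We add a counter $i\in\mathbb Z/L\mathbb Z$ that increases by one after each tour. The $K$ values $i_r=\lfloor Lx_r\rfloor$, $1\le r\le K$, are called \emph{special}. By Eq. \ref{arcs}, their mutual distances are at least $L/(2K)-1\ge N^2/4$. The other values are called \emph{ordinary}. The heights are still given by Eq. \ref{height} with independent variables $U^\pm$, but now
\begin{equation}
U^\pm\ \text{ is uniform on }\ \begin{cases}\left(\frac{r-1}L,\frac rL\right)&\text{if } i=i_r,\\[3pt] \left(\frac KL,1\right)&\text{if $i$ is ordinary.}\end{cases}
\label{schedule}
\end{equation}

The heights need not be stored. On an outward leg, the process turns according to the hazard rate of the height given $i$, and on an inward leg it does not turn. So $(m,\sigma,i)$, restricted to the states that it can reach, is a piecewise deterministic Markov process in the continuous model and an irreducible Markov chain in the discrete model. It regenerates after each \emph{round} of $L$ tours, and we consider its stationary version, which is ergodic.

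On average over $i$, each $U^\pm$ is uniform on $(0,1)$. The mean occupation times and the numbers of crossings in a tour are sums of a function of $H^+$ and a function of $H^-$. The distribution of the magnetization, the flows and the mean tour duration $\bar\theta$ are therefore exactly those of the SDB dynamics. We have obtained a sampler with $2L\le e^{\kappa N}$ copies.

Appendix \ref{app_tours} proves two facts about it. First, the duration $B$ of $j$ consecutive tours, starting from any given counter value, satisfies
\begin{equation}
(\E B^2)^{1/2}\le(1+C/N)\,j\,\bar\theta+C.
\label{block}
\end{equation}
Second, both the tour containing the origin and the next special tour have mean durations bounded by some $\delta_N\to0$.

\subsection{Mean-First-Passage-Time in the three regions of magnetization}

We write $q=q(m)$ and recall that $\lambda(m)=q/\bar\theta$. The arguments are the same for the targets $m$ and $-m$.

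(a) \emph{Region $q>2/N^2$.} Every special tour reaches $m$. An ordinary tour reaches $m$ with probability at least $q/2$, and its mean duration is at most $\bar\theta$. Wald's identity for the ordinary tours gives $\E T_m\le2\delta_N+2/\lambda(m)$. This region shrinks to $m=0$ by Eq. \ref{qV}, so its contribution to $\tau_{eq}$ tends to zero. So does that of $M=0$, since $\E T_0\le\delta_N$.

(b) \emph{Region $1/L\le q\le2/N^2$.} Let $n=\min(K,\lfloor Lq\rfloor)\ge Lq/4$. The tours $i_1,\dots,i_n$ reach $m$ with certainty, and we mark one visit to $m$ in each of them. Two consecutive marks correspond to an arc $\alpha_j$. They are separated by at most the duration $B_j$ of a block of no more than $L\alpha_j+2$ tours. Since $L\alpha_j\ge N^2/2$ and $\bar\theta\ge c/N$, Eq. \ref{block} gives $\E B_j^2\le(1+C/N)(L\alpha_j\bar\theta)^2$. The waiting time for the next visit, integrated between these two marks, is at most $B_j^2/2$, and a round has mean duration $L\bar\theta$. Hence
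\begin{equation}
f(m)\le\frac q{\bar\theta}\ \frac1{2L\bar\theta}\sum_{j=n}^{2n-1}\E B_j^2\le\left(1+\frac CN\right)\frac{Lq}2\sum_{j=n}^{2n-1}\alpha_j^2.
\end{equation}
This is uniformly bounded. A fixed $m$ with $0<V(m)<\kappa$ belongs to this region for large $N$, with $n\sim Lq\to\infty$. Eq. \ref{arcs} then gives $\limsup f(m)\le c_0$.

(c) \emph{Region $q<1/L$.} Each round reaches $m$ with probability $Lq$, independently of the others. By Eq. \ref{block}, the round containing the origin has mean duration at most $CL\bar\theta$. Wald's identity for the following rounds gives
\begin{equation}
f(m)\le\frac q{\bar\theta}\left[CL\bar\theta+\frac{L\bar\theta}{Lq}\right]=1+CLq.
\end{equation}
This is uniformly bounded, and it tends to $1$ for fixed $m$ with $V(m)>\kappa$.

\subsection{Equilibrium time $\tau_{eq}$ of the scheduled lifting}

Let $m_\kappa=\max\{m\in[0,1]:V(m)\le\kappa\}$. Dominated convergence in Eq. \ref{tauf} gives, for both models,
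\begin{equation}
\limsup_{N\to\infty}\tau_N(e^{\kappa N})\le\tau_*-2(1-c_0)\int_0^{m_\kappa}dm\,w(m).
\label{upper}
\end{equation}
For $\kappa\le1$, Eq. \ref{Vp} implies $m_\kappa\ge c\kappa^{1/p}$, so that Eqs \ref{lowerk} and \ref{upper} prove part (ii). For $\kappa=V(1)$, one has $m_\kappa=1$ and the right-hand side equals $c_0\tau_*$. Since $\tau_N(k)$ is nonincreasing in $k$, Eqs \ref{half} and \ref{lowerany} then prove part (iii). This completes the proof of the Theorem.

\section{Conclusion}
\label{sec_conclusion}

For the Curie-Weiss model with $\beta\le\beta_c$, we have determined how far the equilibrium time of the Skew-Detailed-Balance dynamics can be reduced without moving the magnetization faster. To leading order in $N$, its single bit of memory is as good as any $o(N)$ bits. A memory of order $\kappa N$ bits brings a relative gain of order $\kappa^{1/p}$, whose exponent changes at the critical point. No amount of memory gains more than a factor $2$ asymptotically, and for the continuous magnetization the optimal factor is $4\ln^2 2$.

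We have not determined the prefactor of $\kappa^{1/p}$, nor the optimal constant for the discrete magnetization. In the latter case, successive levels have crossing rates in the finite ratio $e^{2V'(m)}$, so that the argument of section \ref{sec_any}, which uses a continuum of time scales, does not apply as it stands. The low-temperature phase has not been considered.

\appendix

\section{Link with the equilibrium time computed from the Green function}
\label{app_green}

In Appendix E of \cite{Monthus}, the equilibrium time of the run-and-tumble process is defined through the Green function summed over the two copies, whereas Eq. \ref{deftau} uses the first-passage times themselves. The triple integral obtained there becomes, after an exchange of integrations,
\begin{equation}
\tau^{tot}_{eq}=2\int_{-1}^1dy\ N|V'(y)|\,\frac{{\cal F}(y)[1-{\cal F}(y)]}{p_{eq}(y)},\qquad{\cal F}(y)=\int_{-1}^ydx\,p_{eq}(x).
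\end{equation}
The integrand is even. For $0<y<1$, it equals
\begin{equation}
{\cal F}(y)\,NV'(y)\int_y^1dx\,e^{-N[V(x)-V(y)]},
\end{equation}
which is at most $1$ by convexity and tends to $1$ by Laplace's method. So $\tau^{tot}_{eq}\to4$, in agreement with part (i) of the Theorem.

The decay as $N^{-1/p}$ in \cite{Monthus} comes from a rescaling to the region $|m|\sim N^{-1/p}$, but the integral that multiplies $N^{-1/p}$ after this rescaling diverges. Rare targets cannot be neglected, because their small probability is compensated by their long first-passage time. This agrees with the remark of \cite{RMK} that Kemeny times, counted in steps, generically scale with the number of states. It does not affect the acceleration of the typical fluctuations found in \cite{TCV,BR}.

\section{Two elementary inequalities}
\label{app_ineq}

\subsection{Bound on the binary entropy used in Eq. \ref{entropy}}

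By homogeneity, we may take $x=(1+v)/2$ and $y=(1-v)/2$ with $|v|<1$. The left-hand side of Eq. \ref{entropy} is then the binary entropy $h$, while $2\sqrt{xy}=\sqrt{1-v^2}$. One has
\begin{equation}
1-h=\sum_{j\ge1}\frac{v^{2j}}{2j(2j-1)\ln2},\qquad1-\sqrt{1-v^2}=\sum_{j\ge1}\binom{2j}j\frac{v^{2j}}{4^j(2j-1)}.
\end{equation}
Both sequences of coefficients sum to one. The ratio of the second to the first is proportional to $j4^{-j}\binom{2j}j$, which increases with $j$. The first sequence minus the second thus changes sign once, from positive to negative. Since $v^{2j}$ is nonincreasing in $j$, the first series is at least the second, i.e. $h\le\sqrt{1-v^2}$.

\subsection{Bound on $\E\,\Phi(b\xi+y)$ used in Eq. \ref{gamma}}

Let $b\ge0$ and $y>0$. The variable $\xi$ satisfies $\E\xi=2$, $\E\xi^{-1}=1$ and $\E\xi^{-7/4}<\infty$. There are four cases.

(i) If $b\ge2$, then $\E\Phi(b\xi+y)\ge2b\ge4$.

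(ii) If $b<2$ and $y\ge1/4$, the claimed lower bound is negative for $C\ge12$.

(iii) If $b<1/8$ and $y<1/4$, then $\E\Phi(b\xi+y)\ge2/(2b+y)\ge4$ by Jensen's inequality.

(iv) If $1/8\le b<2$ and $y<1/4$, we use
\begin{equation}
\Phi(t)-\Phi(t+y)\le\frac{2y}{t(t+y)}\le2\,y^{3/4}\,t^{-7/4}
\end{equation}
at $t=b\xi$. This gives $\E\Phi(b\xi+y)\ge2b+2/b-Cy^{3/4}\ge4-Cy^{3/4}$.

\section{Durations of the tours}
\label{app_tours}

\subsection{Single tour}

In the continuous model, a tour lasts $\theta=2(H^++H^-)$. In the discrete model, $H^\pm\ge2/N$, and $\theta$ is a sum of $N(H^++H^-)+2$ independent exponential times with rates in $[N/(2e),N]$. In both cases,
\begin{equation}
c\,(H^++H^-)\le\E[\theta\,|\,H^\pm]\le C\,(H^++H^-),\qquad\E[\theta^2\,|\,H^\pm]\le2\,\E[\theta\,|\,H^\pm]^2.
\label{tour}
\end{equation}
So the duration $\theta_i$ for the counter value $i$ satisfies $\E\theta_i\le C$ and $\E\theta_i^2\le C\,\E\theta_i$.

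Let $H$ be the height given by Eq. \ref{height} for $U$ uniform on $(0,1)$. Then $\E H\ge c\bar\theta\ge c/N$. The tour containing the origin has the mean duration
\begin{equation}
\frac{\sum_i\E\theta_i^2}{\sum_i\E\theta_i}\le C\,\frac{\E H^2}{\E H}\le C\,[a+Nq(a)]\qquad\text{for every } 0<a<1.
\end{equation}
This tends to zero, by Eq. \ref{qV}, when $N\to\infty$ and then $a\to0$. The same computation, with a single counter value, applies to the SDB dynamics.

\subsection{Blocks of consecutive tours}

The mean $\E[\theta|H^\pm]$ increases with the heights. The variables $U^\pm$ of an ordinary tour are stochastically larger than uniform ones, so that $\E\theta_i\le\bar\theta$ for ordinary $i$. Among $j$ consecutive tours, at most $1+4j/N^2$ are special. Therefore
\begin{equation}
\E B\le j\bar\theta+C(1+4j/N^2)\le(1+C/N)\,j\bar\theta+C.
\end{equation}
The tours are independent, so that ${\rm Var}\,B\le C\,\E B$ and $\E B^2\le(\E B+C)^2$. This proves Eq. \ref{block}.

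\subsection{First special tour after the origin}

This tour has the counter value $i_r$ only if the origin lies in a given block of at most $2L/K+1$ tours of the round. By Eq. \ref{block} and $\bar\theta L/K\ge cN$, this has probability at most $C/K$. By Eqs \ref{schedule} and \ref{tour}, its mean duration is then at most
\begin{equation}
\frac CK\sum_{r=1}^K\E\theta_{i_r}\le C\,\E[H\,|\,U\le K/L]\le C\,[a+2N^2q(a)]\qquad\text{for every } 0<a<1,
\end{equation}
which again tends to zero.

\end{document}
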